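# Vote, Not Wait: Exact Sampling Over Geometric Social Networks With Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study node sampling through an interface that returns only the identifiers of a node's neighbors. We consider geometric scale-free networks, which include hyperbolic random graphs and geometric inhomogeneous random graphs of any fixed dimension. On these networks, traditional random walks need a burn-in period polynomial in the network size $n$. We develop WALK-VOTE, which draws an *exactly* uniform node of the giant component, from any seed in it, with $\mathrm{polylog}(n)$ expected queries whenever the degree exponent $\tau$ lies in $(2,3)$. It knows neither $\tau$ nor the geometry. By comparing neighbor lists, it discovers virtual links along which a reversible walk mixes rapidly. We also prove that 3 is the threshold: for $\tau>3$, every sampler needs polynomially many queries.

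## 1 Introduction

A third party usually sees a social network one neighbor list at a time. To estimate aggregates, it must turn one known user into a random sample of users, and it pays for each list. We ask when this can be done far faster than a random walk mixes.

### 1.1 Problem of Existing Work

Social networks have short paths but can mix slowly [17]. Nazi, Zhou, Thirumuruganathan, Zhang and Das [18] proposed to exploit this gap. Their WALK-ESTIMATE algorithm walks for about twice the diameter, estimates the probability of the endpoint, and corrects it by rejection sampling. The hope is that a small diameter can replace a short burn-in period. Their cost bound, however, assumes an oracle for sampling probabilities and still scales with the inverse spectral gap.

Later work showed that the hope fails in the worst case. About $t_{\rm mix}d_{\rm avg}$ queries, the mixing time times the average degree, are sufficient [7] and on specially constructed graphs necessary [8].

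This leaves the question open for the standard models that combine power-law degrees, clustering and short paths. For example, threshold hyperbolic random graphs with $2<\tau<3$ have polylogarithmic diameter but spectral gap $n^{2-\tau+o(1)}$ [13]. The guarantees above are therefore polynomial on them.

### 1.2 Our Idea: WALK-VOTE

A random walk uses one entry of each list it pays for. We use the overlaps between lists. A node that appears in many lists of a suitable committee must have a fairly large degree. If its degree is not too large, it must also be geometrically close to the committee. A committee can therefore elect its successor at the next degree scale without seeing any coordinates.

These elections reveal a hierarchy of *landmarks*. We add heavily weighted virtual links between nearby landmarks of consecutive scales, and walk on the augmented graph. Its stationary weights can be computed locally, so rejection sampling needs no estimates.

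### 1.3 Outline of Technical Results

For the WALK component, we assume that the links are given and prove that the augmented walk has spectral gap $1/\mathrm{polylog}(n)$ (Theorem 1). For the VOTE component, we show that the links at any node can be listed with $\mathrm{polylog}(n)$ queries (Theorem 2). We then remove the need to know $\tau$, and remove the remaining bias (Theorem 3).

### 1.4 Summary of Contributions

- For $2<\tau<3$, we obtain exactly uniform, or exactly degree-proportional, independent samples at an expected cost of $(\log n)^{O(1/(3-\tau))}$ queries each. With probability $1-o(1)$ over the network, this holds for every seed in the giant component (Theorem 3, the main result).
- On the same networks, simple and Metropolis-Hastings random walks need $n^{\Omega(1)}$ steps, as does WALK-ESTIMATE built on either (Theorem 4).
- For $\tau>3$, every algorithm needs $n^{\Omega(1)}$ queries, even if it is shown the hidden coordinates (Theorem 5).

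### 1.5 Paper Organization

Section 2 contains preliminaries and Section 3 an overview. Sections 4 and 5 develop WALK and VOTE, and Section 6 combines them. Section 7 gives lower bounds and limitations, Section 8 related work, and Section 9 final remarks.

## 2 Preliminaries

### 2.1 Graph Model

Let $G=(V,E)$ be undirected. An algorithm starts with a seed $s$ and may query or output any node it has seen. A query to $v$ returns the set $N(v)$ of its neighbors' identifiers, and hence the degree $d(v)$.

**Definition 1 (Geometric Scale-Free Network).** Fix $\tau>2$, $\alpha>1$ and $\Lambda\ge2$. For each $n$, take a standard Borel measure space $(X,\nu)$ and a symmetric measurable function $r:X^2\to[0,n]$ with $r(x,x)=0$. Put $B(x,R)=\{y:r(x,y)\le R\}$. We assume the following.

- **(G1)** $r(x,z)\le\Lambda\max\{r(x,y),r(y,z)\}$, and $R/\Lambda\le\nu(B(x,R))\le\Lambda R$ for $1\le R\le n$.
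- **(G2)** The nodes $v=(x_v,w_v)$, each a position and a weight, form a Poisson process on $X\times[1,\infty)$. Its density with respect to $\nu\otimes dw$ is at most $\Lambda w^{-\tau}$. For $w\le n^{2/3}$ it is at least $w^{-\tau}/\Lambda$.
- **(G3)** Given the nodes, each pair is an edge independently with probability $\kappa(u,v)$, a symmetric measurable function of the two nodes. Writing $r(u,v)=r(x_u,x_v)$,
$$\kappa(u,v)\le\Lambda\Big(\frac{w_uw_v}{r(u,v)}\Big)^{\alpha},\qquad \kappa(u,v)\ge\frac1\Lambda\ \text{ if }\ r(u,v)\le\frac{w_uw_v}{\Lambda}.$$

The expected numbers of nodes and edges are $\Theta(n)$. We write $B(v,R)$ for $B(x_v,R)$.

A $D$-dimensional torus of volume $n$ with $r(x,y)=(2\|x-y\|_\infty)^D$ gives the Poisson version of geometric inhomogeneous random graphs [5], including the threshold case. These contain hyperbolic random graphs [14]; see [5, Section 7]. The definition also covers spheres, balanced hierarchies of communities with bounded branching, and uneven population densities.

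### 2.2 Traditional Random Walks

Given symmetric conductances $c(u,v)$ on a connected graph, put $m(v)=\sum_u c(u,v)$. The associated walk moves from $v$ to $u$ with probability $c(u,v)/m(v)$ and has stationary distribution $\pi\propto m$. Unit conductances give the simple random walk (SRW). The Metropolis-Hastings random walk (MHRW) crosses an edge $uv$ with probability $1/\max\{d(u),d(v)\}$.

We use three standard facts [16].

- Let $\mathcal E(g)=\sum_{\{u,v\}}c(u,v)(g(u)-g(v))^2$. If $\sum_v m(v)g(v)^2\le K\mathcal E(g)$ for all $g$ vanishing at a fixed node, then the spectral gap $\lambda$ is at least $1/K$.
- The law $P_t$ of the lazy walk after $t$ steps satisfies $|P_t(v)/\pi(v)-1|\le e^{-\lambda t/2}/\min\pi$.
- In a connected multigraph with $e$ edges, the expected SRW hitting time between nodes at distance $k$ is at most $2ek$.

### 2.3 Counting Estimates

Put $\ell=\lceil\ln n\rceil$ and $\sigma=\lceil\ln\ln n\rceil$. Throughout, $n$ is sufficiently large, and implicit constants depend on $\tau,\alpha,\Lambda$. We write $a\lesssim a'$ for $a\le\sigma^{O(1)}a'$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

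Summing over dyadic shells and using $\alpha>1$ gives $\int\kappa(v,(x,w))\,\nu(dx)=O(w_vw)$. Hence, for $R,a\ge1$,
$$\begin{aligned}\mathbb E\,\#\{\text{nodes in }B(x,R)\text{ of weight}\ge a\}&=O(Ra^{1-\tau}),\\ \mathbb E\,\#\{\text{neighbors of }v\text{ of weight}\ge a\}&=O(w_va^{2-\tau}).\end{aligned}\tag{1}$$
If also $R\le n$ and $2a\le n^{2/3}$, then
$$\mathbb E\,\#\{\text{nodes in }B(x,R)\text{ of weight in }[a,2a]\}=\Omega(Ra^{1-\tau}).\tag{2}$$

Our algorithm gives each node an independent uniform *tag* $U_v\in[0,1]$ when it first sees its identifier. Fix at most two nodes, and count the other nodes satisfying some condition on their position, weight, tag and adjacency to the fixed nodes. This count is Poisson. If its mean is $\mu$, Chernoff's bound places it in
$$[\mu/2-\ell^2,\ 2\mu+\ell^2]$$
except with probability $O(e^{-\ell^2})$, even if the fixed nodes are counted too.

By the Mecke formula [15], the expected number of nodes or pairs at which this fails is $O(n^2e^{-\ell^2})$. So w.o.p. it holds at all nodes and pairs simultaneously, for each of the $\mathrm{polylog}(n)$ conditions used below. We call this *concentration*. With (1) and (2), it gives constants $c_1,c_2>0$ such that w.o.p., for every $v$,
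$$c_1\min\{w_v,n\}-\ell^2\le d(v)\le c_2\min\{w_v,n\}+\ell^2.\tag{3}$$

### 2.4 Performance Measures

As in [7, 8, 18], the query cost is the number of distinct nodes queried. Computation and random bits are free. A sampler is *exact* on a given graph if its output law, over its own randomness, equals the target distribution.

## 3 Overview of WALK-VOTE

In Sections 3–6 we assume $2<\tau<3$.

**Input & Output.** The input is $n$, a seed $s$, and a rule that computes a number $h(v)\in[1,d(v)]$ from the query to $v$. The target is the distribution $q\propto h$ on the component of $s$. Thus $h=1$ gives the uniform distribution, and $h=d$ the stationary distribution of SRW.

**Key Ideas.** Let $\beta\in(2,3)$ be a guess for $\tau$. For levels $0\le j\le J$, define a volume, a degree scale and a tag threshold:
$$R_j=n\,\ell^{-2(J-j)},\qquad W_j=(\sigma^3\ell R_j)^{1/2},\qquad p_j=\frac{\ell^3W_j^{\beta-1}}{R_j}=\sigma^3\ell^4W_j^{\beta-3}.$$
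Here $J$ is the largest integer for which $b:=W_0\ge\ell^{5/(3-\beta)}$. For $\beta$ bounded away from 3, we have $1\le J<\ell$, $p_0<1$, and
$$\begin{gathered}\ell^5\le b\le\ell^{6/(3-\beta)},\qquad \sigma b\le R_0\le b^2,\\ W_{j+1}=\ell W_j,\qquad W_jW_{j+1}=\sigma^3R_{j+1},\qquad p_{j+1}\le p_j\le\ell p_{j+1}.\end{gathered}\tag{4}$$
In particular, every fixed power of $b$ is polylogarithmic.

**Definition 2 (Landmark).** A node $v$ is a *level-$j$ landmark* if $U_v\le p_j$ and $W_j/\sigma\le d(v)\le\sigma W_j$.

A landmark has a unique level, which one query reveals. For the analysis, consider a node with $U_v\le p_j$. Call it *$j$-sure* if $w_v\in[W_j,2W_j]$, and *$j$-eligible* if $w_v\in[W_j/\sigma^2,\sigma^2W_j]$. By (3), w.o.p. every $j$-sure node is a level-$j$ landmark, and every level-$j$ landmark is $j$-eligible.

Call $\beta$ *accurate* if $1\le n^{\beta-\tau}\le\sigma^{13}$. We assume this until Section 6. Then $1\le W_j^{\beta-\tau}\lesssim1$, so (1) and (2) give
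$$\begin{aligned}
\mathbb E\,\#\{j\text{-sure nodes in }B(x,R)\}&=\Omega(\ell^3R/R_j)&&(1\le R\le n),\\
\mathbb E\,\#\{j\text{-eligible nodes in }B(x,R)\}&\lesssim\ell^3R/R_j&&(R\ge1),\\
\mathbb E\,\#\{j\text{-eligible neighbors of }v\}&\lesssim\ell^4w_v/W_j.
\end{aligned}\tag{5}$$
So a region of volume $R_j$ holds roughly $\ell^3$ landmarks of level $j$.

**Definition 3 (Link System).** A *link system* is a set of pairs, called links. Each joins two landmarks of consecutive levels in the same component of $G$. We require:

- **(L1)** every landmark is in at most $b^5$ links;
- **(L2)** any landmarks $v,z$ of levels $j,j+1$ with $r(v,z)\le R_{j+1}$ are linked.

The *augmented walk* gives conductance 1 to each edge of $G$, and adds conductance $R_j$ for each link between levels $j$ and $j+1$.

**Technical Challenges for WALK.** Most nodes are not landmarks. We must rule out bottlenecks among them, for every seed and without knowing the geometry.

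**Technical Challenges for VOTE.** Landmarks of comparable degree form a polynomially small fraction of a large hub's neighbors. They must be recognized before they are queried. Long edges must also not cause successive committees to spread out and grow.

## 4 WALK

### 4.1 Reaching a Landmark

We first show that the original edges bring every node to the bottom of the hierarchy. The reason is that a walk among low-weight nodes is independent of where the high-weight nodes lie.

**Lemma 1.** *W.o.p., from every node in a component with at least $b^3$ nodes, SRW visits a level-0 landmark within $b^{11}$ steps with probability at least $b^{-4}$.*

*Proof.* Call a node *light* if its weight is below $b$, and *heavy* otherwise.

Let $y$ be heavy. Each 0-sure node in $B(y,\min\{w_yb/\Lambda,n\})$ is adjacent to $y$ with probability at least $1/\Lambda$. By (5), concentration and $R_0\le b^2$, the node $y$ has at least $\ell^2\min\{w_yb,n\}/b^2$ such neighbors. By (3), $d(y)=O(\min\{w_y,n\})$. So one step from $y$ reaches a level-0 landmark with probability at least $b^{-2}$.

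Now let the starting node $v$ be light. Let $H$ be the subgraph induced by the light nodes, and let $\partial$ be the set of light nodes with a heavy neighbor. By (3), light nodes have degree at most $\sigma b$ in $G$. Put $M=\lceil b^3\rceil$ and $T_0=\lceil2\sigma bM^3\rceil$. We claim that SRW on $H$ reaches $\partial$ within $T_0$ steps with probability at least $1/4$.

Suppose this walk has visited $k$ nodes but not its whole component. Contract the unvisited nodes to a single node and delete loops. The hitting-time bound shows that a new node is reached in at most $2\sigma bk^2$ expected steps. Summing over $k<M$ and applying Markov's inequality, with probability at least $1/2$ the walk visits either $M$ nodes or its whole $H$-component by time $T_0$.

If that component has fewer than $M$ nodes, it is not a component of $G$. It therefore meets $\partial$, and the claim follows.

For larger components, condition on $H$, including its positions and weights. By concentration, we may assume that every ball $B(y,\Lambda)$ around a light node contains at most $2\ell^2$ light nodes. Any fixed set of $M$ light nodes then contains at least $M/(2\ell^2)$ nodes with pairwise $r>\Lambda$. Their balls $B(y,1)$ are disjoint by (G1). A heavy node in $B(y,1)$ is adjacent to $y$ with probability at least $1/\Lambda$. By (2), the fixed set misses $\partial$ with probability at most
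$$\exp\big(-\Omega(Mb^{1-\tau}/\ell^2)\big)\le e^{-\ell^2}.$$
Given $H$, the walk on $H$ is independent of $\partial$. Markov's inequality and a union bound over $v$ now give the following w.o.p.: from every $v$, the walk has probability at most $1/4$ of visiting $M$ nodes by time $T_0$ while missing $\partial$. This proves the claim.

The walks on $H$ and $G$ agree until they reach $\partial$. From there, the walk on $G$ moves to a heavy node with probability at least $1/(\sigma b)$. So it succeeds within $T_0+2\le b^{11}$ steps with probability at least $1/(4\sigma b^3)\ge b^{-4}$. ∎

### 4.2 Analysis of the Augmented Walk

The link conductances give all levels roughly the same stationary mass. A link is then strong enough, up to polylogarithmic factors, to carry all the mass beneath it.

**Theorem 1.** *W.o.p., the following holds for every link system. All landmarks lie in the largest component $\mathcal C$ of $G$, and*
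$$|\mathcal C|\ge n/b^2,\qquad m(\mathcal C)\le2|E|+b^6n/2.$$
*The augmented walk on $\mathcal C$ has spectral gap at least $b^{-27}$.*

*Proof.* For a level-$j$ landmark $v$, write $R(v)=R_j$. Fix a level-$J$ landmark $o$. Give each landmark $v$ of level $j<J$ a *parent* $v^+$, which is a level-$(j+1)$ landmark in $B(v,R_{j+1})$. These nodes exist by (5) and concentration. Since $R_J=n$, we may take $v^+=o$ when $j=J-1$.

By (L2), each $v$ is linked to $v^+$, and levels $J-1$ and $J$ are completely linked. So all landmarks lie in one component $\mathcal C$. Counting level-0 landmarks gives $|\mathcal C|\ge n/b^2$. By Lemma 1, every other component has fewer than $b^3$ nodes.

By (L1), a landmark satisfies $m(v)\le d(v)+b^5R(v)$. By (5) and concentration, the sum of $R(v)$ over all landmarks is $\lesssim\ell^4n$. This gives the bound on $m(\mathcal C)$.

For the gap, let $g:\mathcal C\to\mathbb R$ satisfy $g(o)=0$.

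*Landmarks.* If $z$ is a level-$k$ ancestor of $v$, then $r(v,z)\le\Lambda R_k$. This follows by induction from (G1) and $\Lambda R_{k-1}\le R_k$. For $j\le k$, the ball $B(z,\Lambda R_k)$ holds $\lesssim\ell^3R_k/R_j$ landmarks of level $j$. So the sum of $R(v)$ over the descendants of $z$, including $z$, is $\lesssim\ell^4R(z)$, and hence at most $bR(z)$. Applying Cauchy–Schwarz along each path to $o$ gives
$$\sum_{\mathrm{level}(v)<J}R(v)g(v)^2\le Jb\sum_{\mathrm{level}(z)<J}R(z)\big(g(z)-g(z^+)\big)^2\le\ell b\,\mathcal E(g).$$
Each of the $\lesssim\ell^3$ level-$J$ landmarks $z\ne o$ is joined to $o$ by two links of conductance $R_{J-1}$. So $R_Jg(z)^2\le2\ell^2\mathcal E(g)$. Altogether,
$$\sum_{v\text{ landmark}}R(v)g(v)^2\le b^2\mathcal E(g).\tag{6}$$

*All nodes.* Let $(Y_t)$ be SRW on $\mathcal C$, let $T=\lfloor b^{11}\rfloor$, and let $L_0$ be the set of level-0 landmarks. On the event that the walk hits $L_0$ by time $T$, apply Cauchy–Schwarz along its path. Lemma 1 gives
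$$b^{-4}g(v)^2\le\mathbb E_v\Big[2\sum_{t\le T}g(Y_t)^2\mathbf 1_{\{Y_t\in L_0\}}+2T\sum_{t<T}\big(g(Y_{t+1})-g(Y_t)\big)^2\Big].$$
Multiply by $d(v)$ and sum over $v$. Since the degree measure is stationary for SRW,
$$\sum_vd(v)g(v)^2\le b^4\Big[2(T+1)\sum_{u\in L_0}d(u)g(u)^2+4T^2\mathcal E(g)\Big].$$
On $L_0$ we have $d(u)\le\sigma b\le R_0$. So (6) bounds the right side by $8b^{26}\mathcal E(g)$. Using (6) once more,
$$\sum_vm(v)g(v)^2\le(8b^{26}+b^7)\,\mathcal E(g)\le b^{27}\mathcal E(g).\qquad∎$$

## 5 VOTE

Condition (L2) refers to distances that the sampler cannot see. We now meet it using neighbor lists alone.

### 5.1 Algorithm VOTE

Put $\theta=\ell^3/\sigma$. The set $A_j$ below is the committee at level $j$.

> **Algorithm 1: VOTE($u$)**, for a level-0 landmark $u$
>
> 1. Query all of $N(u)$. Let $A_0$ be the set of level-0 landmarks in it.
> 2. For $j=0,\dots,J$:
>    - Let $Z_j$ be the set of nodes $z$ with $U_z\le\ell p_j$ that appear in at least $\theta$ of the lists $N(y)$, $y\in A_j$.
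>    - If $|Z_j|>\ell^{12}$, return $\emptyset$. Otherwise query all of $Z_j$.
>    - If $j<J$, let $A_{j+1}$ be the set of level-$(j+1)$ landmarks in $Z_j$.
> 3. Return $Z_0\cup\dots\cup Z_J$.

Forming $Z_j$ costs nothing, because the members of $A_j$ have already been queried. On any graph, VOTE therefore queries and returns at most $1+\sigma b+\ell^{13}\le b^3/2$ nodes.

### 5.2 Analysis of the Elections

Each committee depends on the edges that elected it. To avoid conditioning on those edges, we trap it between two sets that do not depend on the elections.

- For $j\ge1$, let $A_j^-$ be the set of $j$-sure nodes in $B(u,R_j)$. Let $A_j^+$ be the set of $j$-eligible nodes in $B(u,\ell R_j)$.
- Let $A_0^-$ be the set of 0-sure neighbors of $u$ in $B(u,R_0)$. Let $A_0^+$ be the set of all 0-eligible neighbors of $u$.

By (5), $\mathbb E|A_j^+|\lesssim\ell^4$ for every $j$ and every 0-eligible $u$.

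**Lemma 2.** *W.o.p., the following hold for every 0-eligible $u$ and every level $j$.*

*(a) If $z$ is $i$-eligible, $|i-j|=1$ and $r(u,z)\le\Lambda R_{\max\{i,j\}}$, then $z$ has at least $\theta$ neighbors in $A_j^-$.*

*(b) If $z$ is $(j+1)$-eligible and $r(u,z)>\ell R_{j+1}$, then $z$ has fewer than $\theta$ neighbors in $A_j^+$.*

*(c) At most $\ell^{12}$ nodes $z$ with $U_z\le\ell p_j$ have at least $\theta$ neighbors in $A_j^+$.*

*Proof.* (a) Put $k=\max\{i,j\}$, and let $y\in B(u,R_j)$ be $j$-sure. Then $r(y,z)\le\Lambda^2R_k$, while $w_yw_z\ge W_iW_j/\sigma^2=\sigma R_k$. So $\kappa(y,z)\ge1/\Lambda$. If $j=0$, then also $w_yw_u\ge\sigma\ell R_0$, so $\kappa(y,u)\ge1/\Lambda$. By (5), $z$ has $\Omega(\ell^3)$ expected neighbors in $A_j^-$. By concentration, it has at least $\theta$.

(b) Let $y$ be $j$-eligible. By (G1), one of $r(y,z)$ and $r(y,u)$ exceeds $\ell R_{j+1}/\Lambda$.

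Suppose $r(y,z)$ does. Since $w_yw_z\lesssim R_{j+1}$, we have $\kappa(y,z)\lesssim\ell^{-\alpha}$. Such nodes $y$ contribute $\lesssim\ell^{4-\alpha}$ to the expected number of neighbors of $z$ in $A_j^+$.

Suppose instead that $r(y,u)$ does. For $j\ge1$, this places $y$ outside $A_j^+$. For $j=0$, we have $w_yw_u\lesssim R_1/\ell$, so $\kappa(y,u)\lesssim\ell^{-2\alpha}$. By (5), $z$ has $\lesssim\ell^5$ expected 0-eligible neighbors. So these nodes contribute $\lesssim\ell^{5-2\alpha}\le\ell^{4-\alpha}$.

By concentration, the count is at most $\sigma^{O(1)}\ell^{4-\alpha}+\ell^2$. This is below $\theta$ because $\alpha>1$.

(c) By (5) and concentration, a node of weight below $W_j/\ell^2$ has $\lesssim\ell^2$ neighbors that are $j$-eligible. This is fewer than $\theta$, so every node counted in (c) has weight at least $W_j/\ell^2$.

By (1), the expected number of neighbors of a $j$-eligible node with such a weight and with tag at most $\ell p_j$ is
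$$\lesssim W_j\,(W_j/\ell^2)^{2-\tau}\,\ell p_j\lesssim\ell^7.$$
Concentration gives this bound for every $j$-eligible node, and also gives $|A_j^+|\lesssim\ell^4$. The total is $\lesssim\ell^{11}$. ∎

**Lemma 3.** *W.o.p., for every level-0 landmark $u$, the set VOTE($u$) contains all level-$J$ landmarks. For each $i<J$, it also contains all level-$i$ landmarks in $B(u,\Lambda R_{i+1})$.*

*Proof.* We show by induction that $A_j^-\subseteq A_j\subseteq A_j^+$. This holds for $j=0$ by definition.

Assume it holds for $j$. By Lemma 2(c), round $j$ does not abort. By (4), landmarks of levels $j\pm1$ pass the tag test. So by Lemma 2(a), $Z_j$ contains all level-$(j+1)$ landmarks in $B(u,\Lambda R_{j+1})$ and all level-$(j-1)$ landmarks in $B(u,\Lambda R_j)$. In particular, $A_{j+1}^-\subseteq A_{j+1}$ when $j<J$. Lemma 2(b) gives $A_{j+1}\subseteq A_{j+1}^+$.

The two claims now follow from rounds $J-1$ and $i+1$, respectively. ∎

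### 5.3 From Votes to Links

A landmark finds its links by starting elections from a few of its low-degree neighbors.

> **Algorithm 2: FIND($v$)**, for a level-$j$ landmark $v$
>
> 1. Let $S=\{u\in N(v):U_u\le p_0\ell^{-j}\}$. If $|S|>b^2$, return $\emptyset$.
> 2. Query all of $S$. Return the union of VOTE($u$) over the level-0 landmarks $u\in S$.

We link landmarks $v,z$ of consecutive levels when $z\in\mathrm{FIND}(v)$ and $v\in\mathrm{FIND}(z)$. Nazi et al. use a similar two-way check for truncated lists. The relation is symmetric, so the augmented walk is reversible on every graph.

**Theorem 2.** *The links at any node can be listed with at most $b^{11}$ queries. W.o.p., they form a link system.*

*Proof.* FIND queries and returns at most $b^5$ nodes, all in the component of its argument. This gives (L1). Listing the links at $v$ takes at most $1+b^5$ calls to FIND, which gives the cost bound.

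For (L2), let $v$ be $j$-eligible. By (1), $\mathbb E|S|\lesssim W_j\ell^{-j}=b$, so $|S|\le b^2$ by concentration.

A 0-sure node $u\in B(v,\ell^jR_0)$ satisfies $w_uw_v\ge\sigma\ell^{j+1}R_0$. It is therefore adjacent to $v$ with probability at least $1/\Lambda$. Its tag is at most $p_0\ell^{-j}$ with probability $\ell^{-j}$. By (5), $S$ contains $\Omega(\ell^3)$ such nodes in expectation. So w.o.p., for every level-$j$ landmark $v$, FIND($v$) calls VOTE($u$) for some $u$ with $r(u,v)\le\ell^jR_0\le R_j$.

Now take landmarks $v,z$ as in (L2), and let $u,u'$ be such starting nodes for $v,z$. By (G1), both $r(u,z)$ and $r(u',v)$ are at most $\Lambda R_{j+1}$. Lemma 3 gives $z\in\mathrm{VOTE}(u)$ and $v\in\mathrm{VOTE}(u')$. ∎

## 6 Algorithm WALK-VOTE

Two issues remain. The exponent $\tau$ is unknown, so we increase $\beta$ until the top level has enough landmarks. A finite walk also leaves a tiny bias, which we remove with the rare-correction method of Göbel, Liu, Manurangsi and Pappik [12].

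> **Algorithm 3: WALK-VOTE($n,s,h$)**
>
> With probability $1-1/n$, run the following *main branch*.
>
> 1. For $\beta=2+1/\ell,\ 2+2/\ell,\dots$:
>    - If $\beta\ge3$ or $J<1$, output $s$ and stop.
>    - Run $\lceil b^5\rceil$ SRWs of $\lfloor b^{11}\rfloor$ steps from $s$.
>    - If they meet a level-0 landmark, let $u$ be the first. If VOTE($u$) contains at least $\sigma^5\ell^3$ level-$J$ landmarks, keep this $\beta$ and go to Step 2.
> 2. Repeat $\lceil b^9\rceil$ times: run the lazy augmented walk from $s$ for $\lceil b^{28}\rceil$ steps. With probability $h(v)/m(v)$, output its endpoint $v$ and stop.
> 3. Output $s$.
>
> With probability $1/n$, crawl the whole component instead. Compute the output law $q_s$ of the main branch, and sample from $nq-(n-1)q_s$. If this vector has a negative entry, sample from $q$.

Tags are compared with only finitely many thresholds. So $q_s$ is a finite sum determined by the crawled component.

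**Theorem 3.** *Let $2<\tau<3$. With probability $1-o(1)$, a geometric scale-free network has the following property. For every seed $s$ in its largest component $\mathcal C$ and every $h$ with $1\le h\le d$, the output law of WALK-VOTE is exactly $q=h/\sum_{v\in\mathcal C}h(v)$. The expected query cost is at most $(\ln n)^{350/(3-\tau)}$.*

*Proof.* *Step 1 finds an accurate guess.* For any $\beta$, (1) and (2) show that the expected number of $J$-eligible nodes is $O(\sigma^4\ell^3W_J^{\beta-\tau})$, and that of $J$-sure nodes is $\Omega(\ell^3W_J^{\beta-\tau})$. So w.o.p. no guess $\beta<\tau$ is kept.

Let $\beta^*$ be the first guess with $n^{\beta^*-\tau}\ge\sigma^{12}$. It is accurate because $n^{1/\ell}\le e$. Since $W_J\ge\sqrt n$, it gives $\Omega(\sigma^6\ell^3)$ level-$J$ landmarks w.o.p.

Let $\mathcal G$ be the event that these counts hold, and that the conclusions of Sections 4 and 5 hold for all guesses in $[\tau,\beta^*]$. It depends only on the network and the tags, and it holds w.o.p. By Markov's inequality, with probability $1-o(1)$ the network satisfies
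$$\Pr(\mathcal G\text{ fails}\mid\text{network})\le n^{-5}\qquad\text{and}\qquad|E|\le n\ell.$$
Fix such a network, any $s\in\mathcal C$, and tags for which $\mathcal G$ holds.

If Step 1 reaches $\beta^*$, then by Lemma 1 its walks meet a level-0 landmark except with probability $e^{-b}$. By Lemma 3, $\beta^*$ is then kept. So w.o.p. the kept guess lies in $[\tau,\beta^*]$ and is accurate. Every guess up to $\beta^*$ has $b\le\ell^{7/(3-\tau)}$.

*Step 2 is nearly exact.* Theorems 1 and 2 give $m(\mathcal C)\le b^6n$ and $\lambda\ge b^{-27}$. Hence a trial ends at $v$ with probability $m(v)/m(\mathcal C)$, up to relative error $b^6ne^{-b/2}=n^{-\omega(1)}$. It outputs $v$ with probability
$$(1\pm n^{-\omega(1)})\,h(v)/m(\mathcal C).$$
Since $|\mathcal C|\ge n/b^2$, a trial succeeds with probability at least $b^{-8}/2$. All trials fail with probability at most $e^{-b/2}$. Averaging over the tags gives $|q_s(v)-q(v)|\le n^{-4}$ for all $v\in\mathcal C$.

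*The correction is valid.* We have $q(v)\ge1/(2|E|)\ge n^{-2}$. Therefore
$$(n-1)q_s\le(n-1)(1+n^{-2})q\le nq.$$
So $nq-(n-1)q_s$ is a probability distribution, and the mixture of the two branches is exactly $q$.

*Query cost.* Put $\bar b=\ell^{7/(3-\tau)}$. Outside the failure events, Step 1 costs at most $\ell\bar b^{17}$ queries, and by Theorem 2 Step 2 costs at most $\bar b^{49}$. No execution queries more than $|\mathcal C|\le2n\ell$ nodes. So the failures and the crawl add only $O(\ell)$ to the expectation. ∎

Runs with fresh randomness give independent samples. By Hoeffding's inequality, the average over $\mathcal C$ of any attribute in $[0,1]$ can be estimated without bias, to error $\eta$ with confidence $1-\delta$, using $\eta^{-2}\ln(2/\delta)\,\mathrm{polylog}(n)$ expected queries.

## 7 Discussions

Both lower bounds use the following setup. Put $R=n^{1/4}$ and $W=n^{(\alpha-1)/(16\alpha)}$. Call a node *small* if its weight is at most $W$. Call an edge *ordinary* if it joins two small nodes with $r\le R$. Let $\varepsilon>0$ be a sufficiently small constant.

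Repeated halving and (G1) show that a path of $k\le n^\varepsilon$ ordinary edges from $s$ stays in
$$B\big(s,\Lambda^{\lceil\log_2k\rceil}R\big)\subseteq B(s,\sqrt n).$$
W.o.p., each ball $B(s,\sqrt n)$ holds $O(\sqrt n)$ nodes, and each ball $B(v,2^iR)$ around a small node holds $O(2^iR)$ small nodes. Summing over shells, every small $v$ then satisfies
$$\sum_{y\text{ small},\ r(v,y)>R}\kappa(v,y)=O(W^{2\alpha}R^{1-\alpha})=O(n^{-(\alpha-1)/8}).\tag{7}$$
The same bound holds in expectation.

### 7.1 WALK-VOTE vs. Traditional Random Walks

Bottlenecks are known in special cases of our model [5, 13]. We include a short proof of the form needed for comparison.

**Theorem 4.** *Let $\tau>2$. With probability $1-o(1)$, the following holds for all but $o(n)$ seeds $s$. Each of SRW and MHRW stays in $B(s,\sqrt n)$ for $n^\varepsilon$ steps with probability at least $1-n^{-\varepsilon}$.*

*Proof.* Let $F$ be the number of non-ordinary edges. By (1) and (7),
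$$\mathbb EF=O\big(nW^{2-\tau}+n^{1-(\alpha-1)/8}\big)\le n^{1-3\varepsilon}.$$
The probability of crossing a given edge at a given step, summed over all seeds, is at most 2. For SRW this follows from stationarity of the degree measure, and for MHRW from stationarity of the counting measure. So at most $2n^{2\varepsilon}F$ seeds give probability above $n^{-\varepsilon}$ of crossing a non-ordinary edge within $n^\varepsilon$ steps. By Markov's inequality, this number is $o(n)$ with probability $1-o(1)$. ∎

With probability $1-o(1)$, the degrees in each such ball sum to $O(\sqrt n\,W+F)=O(n^{1-\varepsilon})$. For $2<\tau<3$, the ball therefore has mass $o(1)$ under every target in Theorem 3. WALK-ESTIMATE outputs only endpoints of forward walks from $s$. Even with perfect estimates, it thus needs either walks longer than $n^\varepsilon$ or $\Omega(n^\varepsilon)$ walks per sample.

### 7.2 Limitations: Degree Exponent

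The elections work because a node of weight $w$ has about $w^{3-\tau}$ neighbors of similar weight. For $\tau>3$ this number tends to zero, and no other method can take their place.

**Theorem 5.** *Let $\tau>3$, give the nodes independent uniform identifiers in $[0,1]$, and let $s$ be a uniformly random node. Consider any algorithm making at most $n^\varepsilon$ queries, even one that is told the position and weight of each node it sees. With probability $1-o(1)$, all nodes it sees lie in $B(s,\sqrt n)$.*

*Proof.* With probability $1-o(1)$, a fraction $1-o(1)$ of the nodes are small. So we may take $s$ uniform among the small nodes. Condition on the small nodes, their identifiers, the ordinary edges, $s$, and the algorithm's randomness. We may assume (7).

Run the algorithm on the graph of ordinary edges. It queries a set $Q$ of at most $n^\varepsilon$ small nodes, which is determined by the conditioning. It sees only nodes in $B(s,\sqrt n)$.

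The run on $G$ is identical unless some node of $Q$ has a non-ordinary edge. Neither those edges nor the nodes of weight above $W$ have been exposed. By (1) and (7), the conditional probability that such an edge exists is
$$O\big(n^\varepsilon(W^{3-\tau}+n^{-(\alpha-1)/8})\big)=o(1).\qquad∎$$

Consider any sampler within total variation distance $1/2$ of uniform on a component with at least $n^{2/3}$ nodes. Its output lies outside $B(s,\sqrt n)$ with probability at least $1/2-o(1)$. Apply Theorem 5 to its first $n^\varepsilon$ queries, together with Markov's inequality. With probability $1-o(1)$, its expected cost is $\Omega(n^\varepsilon)$ from all but $o(n)$ seeds of that component.

### 7.3 Practical Challenges

Our results are asymptotic, and we report no experiments. The constant 350 is not optimized, and the slack $\sigma$ dominates the model constants only for very large $n$. Some power of $\log n$ is unavoidable from the worst seed, because the giant component of a threshold hyperbolic random graph has diameter $\Omega(\log n)$ [11].

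The cost model also matters. A complete list counts as one query, and the lists we read can be polynomially long. Theorem 3 therefore does not cover interfaces that truncate or paginate lists. We also do not bound the computation in the rare correction branch.

## 8 Related Work

**Sampling Through Neighborhood Queries.** The aim of replacing burn-in by a short walk and a correction comes from Nazi et al. [18]. Worst-case bounds are in [7, 8]. The closest later algorithm is that of Ben-Eliezer, Eden, Oren and Fotakis [2], which avoids the mixing time after first crawling a core. In their experiments the core holds 0.1% to 10% of the nodes, and their cost bound uses structural parameters that they check empirically. We know of no earlier polylogarithmic bound for sampling hyperbolic or geometric inhomogeneous random graphs through neighborhood queries.

**Local Search and Routing.** Preferring nodes with many crawled neighbors is a known heuristic [1, 2], and VOTE builds on it. Our additions are the thinning by tags, the confinement of every committee, and the use of elections to define a reversible walk. Polylogarithmic hub search in preferential attachment graphs [4] sees the degrees of neighbors. Fast routing in geometric inhomogeneous random graphs [6, 9] uses coordinates.

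**Improving the Efficiency of Random Walks.** Mixing in spatial models is studied in [3, 10, 13]. Zhou et al. [21] speed up walks by rewiring the graph on the fly. Walking on a hierarchy whose levels have comparable mass goes back to Sinclair and Jerrum [20]. Olesker-Taylor and Zanetti [19] use a weighted spanning tree to obtain almost-mixing in time governed by the diameter, given the whole graph. Theorem 1 uses the same principle, and Theorem 2 makes a suitable hierarchy available through local queries. The final correction is from [12].

## 9 Final Remarks

On geometric scale-free networks with $2<\tau<3$, neighbor lists contain enough information to sample exactly with polylogarithmically many queries, although traditional walks need polynomially many steps. For $\tau>3$, polynomial cost is unavoidable. The boundary case $\tau=3$, the optimal power of $\log n$, and the cost under paginated lists remain open.
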